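# Neural Collapse under Gradient Noise: A Critical Limit Law and Global Margin Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient flow on the unconstrained layer-peeled model (ULPM) approaches KKT points of a minimum-norm separation problem, and some of these points do not exhibit neural collapse. Noise is the natural remedy, but the cross-entropy gradient vanishes during training while injected noise accumulates. In this paper, we ask whether noise can remove the bad limits without removing collapse itself. For noise of variance $T/t$, which corresponds to the classical inverse-square-root step size, we find the exact limit in the terminal phase. The rescaled parameters converge in total variation to a Gaussian of variance $T$ conditioned on the margin constraints, so collapse fails for every $T>0$. In contrast, if $T$ decreases like a large constant over $\log\log\log t$, they converge in probability to the *global* minimizers of the separation problem. This holds in every feature dimension $d\ge3$ and gives neural collapse whenever $d\ge K-1$, where $K$ is the number of classes. Both results extend to discrete noisy gradient descent.

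## 1 Introduction

In the terminal phase of training, the last-layer features of a classifier concentrate at their class means, and these means form a simplex equiangular tight frame (ETF) aligned with the classifiers (Papyan et al., 2020). Ji et al. (2022) introduced the ULPM to explain this *neural collapse* without regularization. They showed that, once the loss is below $\log 2$, every limit direction of gradient flow is a KKT direction of a minimum-norm separation problem. They also exhibited a non-collapsed KKT direction that traps the flow, and suggested that randomness, as in Ge et al. (2015), should remove such traps.

We study what this suggestion does to the limit. The answer does not follow from the theory of saddle avoidance, for three reasons:

1. The bad points lie at infinity, where the gradient and the Hessian both vanish.
2. Nothing pulls the features of a class together once they are well classified.
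3. The squared parameter norm grows only like $\log t$. Noise of variance $T/t$ accumulates at exactly this rate.

| Reference | Dynamics | Requirement | Limit |
|---|---|---|---|
| Lyu & Li (2020); Ji et al. (2022) | Gradient flow | Terminal phase | Some KKT point |
| Schechtman & Schreuder (2025) | Minibatch SGD | Terminal phase | Critical points of the margin |
| Garrod et al. (2025) | Gradient flow | Hadamard initialization | Neural collapse |
| This paper | Noise $T/t$ | Terminal phase | Conditioned Gaussian |
| This paper | Noise $\sim c/(t\log\log\log t)$, $c$ large | Terminal phase | Global max-margin solutions |

*Table 1: Limits of unregularized training with exponentially tailed losses.*

### 1.1 Contributions

- We identify the limit law under noise $T/t$. It is the Gibbs measure of the separation problem at temperature $T$, although the dynamics contain neither a norm penalty nor a constraint.
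- We give an explicit schedule under which the dynamics find the global optimum of this non-convex problem. No benign landscape is needed, so the result includes $3\le d<K-1$.
- We transfer both results to noisy gradient descent, including the step size $c/\sqrt l$ at iteration $l$.

### 1.2 Related Works

**Implicit Bias and Neural Collapse:** Margin maximization was proved for linear models by Soudry et al. (2018), and up to KKT points for homogeneous networks by Lyu & Li (2020). Such points need not be optimal (Vardi et al., 2022). Global guarantees exist for infinitely wide two-layer networks, under explicit regularization (Wei et al., 2019) or convergence assumptions (Chizat & Bach, 2020). For free features, Zhu et al. (2021) analyze the regularized landscape. Jiang et al. (2024) and Alcala et al. (2026) study optimal spherical configurations with $d<K-1$.

**Simulated Annealing:** Classical results cool a diffusion on a compact space or in a confining potential (Chiang et al., 1987; Holley et al., 1989). Our mixing argument follows the $L^2$ method of Holley et al., with a weak Poincaré inequality as in Zitt (2008). Here the Gibbs measure of the loss has infinite mass. We multiply it by a spreading Gaussian, as Aghion et al. (2019) do for asymptotically flat potentials at fixed temperature. We control the resulting error by a Feynman–Kac weight, in the spirit of Jarzynski (1997).

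## 2 Preliminaries and Problem Setup

### 2.1 Preliminaries

There are $K\ge2$ classes with $n\ge1$ samples each, and the feature dimension is $d\ge3$. We collect the classifiers $w_k\in\mathbb R^d$ and the features $h_{k,i}\in\mathbb R^d$ in $\theta=(W,H)\in\mathbb R^D$, with Euclidean norm $|\theta|$. For $\alpha=(k,i,j)$ with $j\ne k$, put $q_\alpha(\theta)=(w_k-w_j)^\top h_{k,i}$, and let $q=\min_\alpha q_\alpha$. The ULPM loss is

$$\mathcal L(\theta)=\sum_{k,i}\log\Big(1+\sum_{j\neq k}e^{-q_{k,i,j}(\theta)}\Big).$$

The minimum-norm separation problem is

$$\min\ \tfrac12|x|^2\quad\text{subject to}\quad x\in F:=\{q\ge1\}.\tag{2.1}$$

Let $\mathcal M$ be its set of global minimizers. If $d\ge K-1$, every point of $\mathcal M$ exhibits neural collapse: the $w_k$ form a simplex ETF and $w_k=\sqrt n\,h_{k,i}$ (Ji et al., 2022, Theorem 3.1 and Corollary 3.1).

**Definition 2.1.** For $T>0$, let $\pi_T$ be the law $\mathcal N(0,TI_D)$ conditioned on $F$:

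$$\pi_T(dx)=z(T)^{-1}e^{-|x|^2/2T}\,\mathbf 1_F(x)\,dx .$$

### 2.2 Problem Setup

Let $B$ be a standard Brownian motion in $\mathbb R^D$. We study the noisy gradient flow

$$d\theta=-\nabla\mathcal L(\theta)\,dt+\sigma(t)\,dB,\qquad\theta(t_0)=\theta_0,\quad t_0\ge16,\tag{2.2}$$

with the schedule

$$\sigma^2(t)=\frac{T(t)}t,\qquad \frac1{T(t)}=a+b\log\log\log t,\qquad a>0,\ b\ge0.\tag{2.3}$$

Thus $T$ is constant when $b=0$, and a large $t_0$ means that the noise is small from the start. The *terminal phase* is the event

$$\mathcal E=\{\mathcal L(\theta(t))\to0\}.$$

## 3 Main Results

Section 3.1 gives one limit theorem for all schedules (2.3) with $b$ small enough. Section 3.2 derives its opposite consequences for $b=0$ and $b>0$. Section 3.3 treats discrete time. We first explain why the noise must be injected.

**Example 3.1 (A Motivating Example).** Take $K=d=4$ and $n=1$. Let the vectors $w_k=h_k$ be $\pm2(e_1-e_2)$ and $\pm2(e_3-e_4)$. This is a multiple of the bad point of Ji et al. (2022), and its loss is below $\log2$. A minibatch step adds multiples of features to classifiers and multiples of classifiers to features. All vectors therefore stay in their initial plane, which contains no four-point simplex ETF. Sampling noise alone never produces collapse from this point.

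### 3.1 Convergence to a Conditioned Gaussian

**Theorem 3.1.** There is $b_0=b_0(K,n,d)>0$ with the following property. Let $a>0$ and $0\le b\le b_0$, and let $(t_0,\theta_0)$ be arbitrary. For every event $E\subset\mathcal E$ of positive probability that is determined by the trajectory,

$$\lim_{t\to\infty}\Big\|\operatorname{Law}\Big(\frac{\theta(t)}{\sqrt{\log t}}\ \Big|\ E\Big)-\pi_{T(t)}\Big\|_{\rm TV}=0 .$$

Under the usual hypothesis on the loss, the terminal phase is likely.

**Proposition 3.1.** If $\mathcal L(\theta_0)<\log2$, then $\mathbb P(\mathcal E)\to1$ as $t_0\to\infty$.

*Remark 3.1.* The intuition is as follows. The loss competes with the noise where $\mathcal L\approx1/t$, that is, where $q(\theta)\approx\log t$. Since $q$ is $2$-homogeneous, this moving wall becomes the fixed boundary of $F$ in the variable $x=\theta/\sqrt{\log t}$. Away from the wall, $x$ is an Ornstein–Uhlenbeck process in the time $\log\log t$. The norm penalty in (2.1) thus comes from the rescaling.

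### 3.2 Failure and Recovery of Neural Collapse

**Corollary 3.1 (Constant temperature).** Let $\sigma^2(t)=T/t$ with $T>0$ fixed. Almost surely on $\mathcal E$, *every* unit vector $x$ with $q(x)>0$ is a limit point of $\theta(t)/|\theta(t)|$. Moreover, for $i\neq i'$, the limit law satisfies

$$2T\max(d-K+1,0)\ \le\ \mathbb E_{\pi_T}|h_{k,i}-h_{k,i'}|^2\ \le\ 2Td .$$

So the KKT description of the limit points fails for every $T>0$, however small. A slightly faster decay of the noise gives more than that description does.

**Corollary 3.2 (Global margin maximization).** Let $0<b\le b_0$. For every $\zeta>0$,

$$\mathbb P\Big(\mathcal E\cap\Big\{\operatorname{dist}\big(\theta(t)/\sqrt{\log t},\ \mathcal M\big)>\zeta\Big\}\Big)\to0 .$$

In particular, if $d\ge K-1$, the dynamics converge in probability to neural collapse on $\mathcal E$.

*Remark 3.2.* No initialization is exceptional. Together with Proposition 3.1, this applies to Example 3.1 and to every sufficiently large multiple of a non-optimal KKT point.

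### 3.3 Noisy Gradient Descent

Consider the iteration

$$\theta^{(l+1)}=\theta^{(l)}-\eta_l\big(\nabla\mathcal L(\theta^{(l)})+\xi_l\big),\qquad \xi_l\overset{\rm iid}\sim\mathcal N(0,I_D).\tag{3.1}$$

We call the step sizes *matched* to (2.3) if there is a grid $t_l\uparrow\infty$ with

$$\eta_l^2=\int_{t_l}^{t_{l+1}}\sigma^2dt,\qquad t_{l+1}-t_l=\eta_l\big(1+O(1/t_l)\big).$$

**Theorem 3.2.** Let $0\le b\le b_0$ and let the step sizes be matched. Start (3.1) at index $l_0$ from a point $\theta_0$ with $\mathcal L(\theta_0)<\log2$. Then

$$\lim_{l_0\to\infty}\ \limsup_{l\to\infty}\Big\|\operatorname{Law}\big(\theta^{(l)}/\sqrt{\log t_l}\big)-\pi_{T(t_l)}\Big\|_{\rm TV}=0 .$$

*Remark 3.3.* The steps $\eta_l=c/\sqrt l$ are matched to the constant temperature $T=2c^2$. Indeed, take $t_{l+1}=t_le^{1/(2l)}$, normalized so that $t_l=2c\sqrt l\,(1+O(1/l))$. For $b>0$, let $\eta_l$ be the positive root of $\eta^2=\int_{t_l}^{t_l+\eta}\sigma^2dt$ and put $t_{l+1}=t_l+\eta_l$. These steps are matched, and $\eta_l\sim(2b\,l\log\log\log l)^{-1/2}$.

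## 4 Conclusion and Discussion

### 4.1 Conclusion

Injected noise can remove every bad limit of the ULPM in the terminal phase, provided that it decays at a suitable rate. With the inverse-square-root step size, training samples from a Gibbs measure whose temperature is set by the step-size constant. An additional triply logarithmic factor cools this measure onto the global max-margin solutions.

### 4.2 Relationship with Other Results

Earlier work links unregularized training to (2.1) through first-order conditions, and then uses the landscape to argue that the non-optimal KKT points are unstable. Theorem 3.1 recovers the entire objective and feasible set of (2.1) from the dynamics. The geometric input is that the feasible set is connected, which remains true in dimensions where no simplex ETF exists.

## References

- Adams, Fournier (2003). *Sobolev Spaces*, 2nd ed.
- Aghion, Kessler, Barkai (2019). From non-normalizable Boltzmann–Gibbs statistics to infinite-ergodic theory. *Phys. Rev. Lett.*
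- Alcala, Andreeva, Kobzar, Mixon, Na, Sule, Xie (2026). Neural collapse in the orthoplex regime. arXiv:2603.20587.
- Brascamp, Lieb (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*
- Chiang, Hwang, Sheu (1987). Diffusion for global optimization in $\mathbb R^n$. *SIAM J. Control Optim.*
- Chizat, Bach (2020). Implicit bias of gradient descent for wide two-layer neural networks trained with the logistic loss. *COLT*.
- Garrod, Keating, Thrampoulidis (2025). Diagonalizing the softmax: Hadamard initialization for tractable cross-entropy dynamics. Preprint.
- Ge, Huang, Jin, Yuan (2015). Escaping from saddle points. *COLT*.
- Hardt (1980). Semi-algebraic local-triviality in semi-algebraic mappings. *Amer. J. Math.*
- Holley, Kusuoka, Stroock (1989). Asymptotics of the spectral gap with applications to the theory of simulated annealing. *J. Funct. Anal.*
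- Jarzynski (1997). Equilibrium free-energy differences from nonequilibrium measurements. *Phys. Rev. E*.
- Ji, Lu, Zhang, Deng, Su (2022). An unconstrained layer-peeled perspective on neural collapse. *ICLR*.
- Jiang, Zhou, Wang, Qu, Mixon, You, Zhu (2024). Generalized neural collapse for a large number of classes. *ICML*.
- Ladyzhenskaya, Solonnikov, Ural'tseva (1968). *Linear and Quasi-linear Equations of Parabolic Type*.
- Lyu, Li (2020). Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*.
- Papyan, Han, Donoho (2020). Prevalence of neural collapse during the terminal phase of deep learning training. *PNAS*.
- Schechtman, Schreuder (2025). The late-stage training dynamics of (stochastic) subgradient descent on homogeneous neural networks. arXiv:2502.05668.
- Soudry, Hoffer, Nacson, Gunasekar, Srebro (2018). The implicit bias of gradient descent on separable data. *JMLR*.
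- Vardi, Shamir, Srebro (2022). On margin maximization in linear and ReLU networks. *NeurIPS*.
- Wei, Lee, Liu, Ma (2019). Regularization matters. *NeurIPS*.
- Zhu, Ding, Zhou, Li, You, Sulam, Qu (2021). A geometric analysis of neural collapse with unconstrained features. *NeurIPS*.
- Zitt (2008). Annealing diffusions in a potential function with a slow growth. *Stochastic Process. Appl.*

## Appendix A. Elements of Analysis

We write $s=\log t$ and $\tau=\log s$, so that $1/T=a+b\log\tau\ge a$. Unless stated otherwise, the constants $c,C>0$ depend only on $K,n,d,a,b$.

We use the following standard results.

**(T1) Triviality at infinity** (Hardt, 1980). For a semialgebraic set $X\subset\mathbb R^D$, there are $R_0>0$, a space $Y$, and a homeomorphism $X\cap\{|x|>R_0\}\to Y\times(R_0,\infty)$ whose second coordinate is $|x|$.

**(T2) Poincaré inequality.** Let $O$ be a bounded connected open set with the cone property, and let $\bar g$ be the mean of $g$ over a fixed nonempty open subset of $O$. Then $\int_O(g-\bar g)^2\le C_O\int_O|\nabla g|^2$. This follows from the Rellich–Kondrachov theorem (Adams & Fournier, 2003, Theorem 6.3).

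**(T3) Change of drift.** Consider two processes with the same initial point, the same noise $\sigma\,dB$, and non-anticipating drifts of at most linear growth. Let $e(t)$ be the difference of the drifts, evaluated along the first process. For every $\zeta>0$, the path laws differ in total variation by at most $\mathbb P(\int|e|^2\sigma^{-2}dt\ge\zeta)+\sqrt\zeta$. This is Girsanov's theorem and Pinsker's inequality, applied up to the time at which the integral reaches $\zeta$.

**Lemma A.1.** Put $N(\theta)=-\theta\cdot\nabla\mathcal L(\theta)$.

1. We have $\log(1+e^{-q})\le\mathcal L\le Ce^{-q}$ and $\mathcal L+|N|\le C(1+|\theta|^2)$. If every margin changes by at most $\epsilon$, then $\mathcal L$ changes by a factor of at most $e^\epsilon$.
2. We have $|\nabla\mathcal L|\le C\min(1,\mathcal L)|\theta|$ and $\|\nabla^2\mathcal L\|\le C\mathcal L\,(1+|\theta|^2)$.
3. We have $N\le C\min(1,\sqrt{\mathcal L})$.
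4. If $\mathcal L<\log2$, then $\tilde q:=-\log(e^{\mathcal L}-1)$ lies in $(0,q]$, and $N\ge2(1-e^{-\mathcal L})\tilde q\ge\mathcal L\tilde q$. If $\mathcal L\le1/e$, then $N\ge2\mathcal L\,(\log(1/\mathcal L)-1)$.

*Proof.* Let $\lambda_{k,i,j}=e^{-q_{k,i,j}}/(1+\sum_{j'\ne k}e^{-q_{k,i,j'}})$. Then

$$\nabla\mathcal L=-\sum_\alpha\lambda_\alpha\nabla q_\alpha,\qquad N=2\sum_\alpha\lambda_\alpha q_\alpha,\qquad 1-e^{-\mathcal L}\le\sum_\alpha\lambda_\alpha\le\min(Kn,\mathcal L).$$

Each $q_\alpha$ is a quadratic form. This gives items 1 and 2, where the last claim of item 1 uses $\log(1+e^\epsilon x)\le e^\epsilon\log(1+x)$. Item 3 follows from $q_\alpha\le\log(1/\lambda_\alpha)$. The first part of item 4 follows from item 1 and the display. For the second part, use $1-e^{-\mathcal L}\ge\mathcal L(1-\mathcal L/2)$ and $\tilde q\ge\log(1/\mathcal L)-\mathcal L$. ∎

The drift of (2.2) has linear growth, so its solution exists for all time. By Itô's formula and item 3,

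$$d|\theta|^2=(2N+D\sigma^2)\,dt+2\sigma\,\theta\cdot dB,\qquad\mathbb E|\theta(t)|^2\le|\theta_0|^2+C(t-t_0).\tag{A.1}$$

## Appendix B. Omitted Proofs from Section 3.1

We first prove a Poincaré inequality on the feasible set. We then construct a function that dominates most of the law of $\theta(t)$, and combine the two.

### B.1 The feasible set

Let $F^\circ=\{q>1\}$ and $F_R=F^\circ\cap\{|x|<R\}$. The set $F\setminus F^\circ$ has measure zero.

**Lemma B.1.** There is $R_0$ such that $F_R$ is nonempty and connected for all $R>R_0$.

*Proof.* We first show that the cone $\{q>0\}$ is connected. Take any point in it. The constraints are linear in $H$, so we may move each $h_{k,i}$ along a segment to $h_{k,1}$, and then rescale this common feature to a unit vector $h_k$.

The $h_k$ are distinct, since $(w_k-w_j)^\top h_k>0>(w_k-w_j)^\top h_j$. Hence $(h_k-h_j)^\top h_k>0$. The constraints are also linear in $W$, so we may move all the $w_k$ simultaneously along segments to the $h_k$. We have reached a configuration described by $K$ distinct points of $S^{d-1}$. These configurations form a connected set because $d-1\ge2$.

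The set $F^\circ$ is the image of $\{q>0\}\times(1,\infty)$ under $(x,r)\mapsto rx/\sqrt{q(x)}$, so it is connected. Apply (T1) to $F^\circ$. A homeomorphism $(R_0,\infty)\to(R_0,R)$ that is the identity near $R_0$ then induces a homeomorphism $F^\circ\to F_R$. ∎

The important feature of the next lemma is that $\Gamma$ does not depend on $R$.

**Lemma B.2.** Let $\Gamma=R_0^2/2+1$. For every $R$, there are $R'$ and $C_R$ with the following property. For every $g\in H^1_{\rm loc}(\mathbb R^D)$ with $0\le g\le1$, there is $\bar g\in[0,1]$ such that, for all $T>0$,

$$\int_{F_R}(g-\bar g)^2e^{-|x|^2/2T}dx\le C_R\,e^{\Gamma/T}\int_{F_{R'}}|\nabla g|^2e^{-|x|^2/2T}dx .$$

*Proof.* Let $R_j^2=R_0^2+j$ for $j\ge1$. At $x\in F_{R_j}$, every $q_\alpha$ has radial derivative $2q_\alpha(x)/|x|\ge2/R_j$. Consider the open cone with vertex $x$ and axis in the direction of $x$. For a small height and aperture depending only on $j$, it lies in $F_{R_{j+1}}$. Let $O_j$ be the union of these cones over $x\in F_{R_j}$.

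Each $x\in F_{R_j}$ lies in the cone at $(1-\epsilon)x$ for small $\epsilon$. Hence $F_{R_j}\subset O_j\subset F_{R_{j+1}}$. Every cone meets $F_{R_j}$, so $O_j$ is connected by Lemma B.1. As a union of congruent bounded open convex sets, $O_j$ has the cone property.

Let $\bar g$ be the mean of $g$ over $F_{R_1}$, and apply (T2) on each $O_j$. For $j\ge2$, the supremum of $e^{-|x|^2/2T}$ on $F_{R_j}\setminus F_{R_{j-1}}$ is at most $e^{1/T}$ times its infimum on $O_j$. For $F_{R_1}$ and $O_1$, this ratio is at most $e^{\Gamma/T}$. Sum over the finitely many shells that meet $F_R$. ∎

From now on we set $b_0=1/(8\Gamma)$ and assume $b\le b_0$.

### B.2 A dominating function

Fix a large time $t_1$ and a number $M$ with $(\log t_1)^2\le M\le e^{-3}t_1$. For $t\ge t_1$, define

$$u=\log\frac t{t_1},\qquad\omega=\log\frac t{M+u^2}-2,\qquad v=T\omega,\qquad\beta=\frac2{\sigma^2}=\frac{2t}T .$$

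Since $\omega(t_1)\ge1$ and $d\omega/du=1-2u/(M+u^2)\ge1/2$, we have $1+u/2\le\omega\le s$. Also $\beta'=\frac2T\big(1+\frac{bT}{\tau s}\big)\le\frac2T\big(1+\frac1s\big)$. Therefore

$$\beta'v\le2(\omega+1).\tag{B.1}$$

Next, put

$$\kappa=\frac{\sigma^2-v'}v=-\frac{T'}T+\kappa_0,\qquad\kappa_0=\frac{2u}{t\,\omega\,(M+u^2)} .$$

Both terms of $\kappa$ are nonnegative, and $\kappa_0\,dt\le4\,du/(M+u^2)$. Hence $\int_{t_1}^\infty\kappa_0\,dt\le2\pi/\sqrt M$. Writing $T_1=T(t_1)$, we get

$$1\le r(t):=\exp\int_{t_1}^t\kappa=\frac{T_1}{T}\exp\int_{t_1}^t\kappa_0\le\frac{2T_1}T .$$

Let $A=M/(4T_1)$, so that $A\ge\frac a4(\log t_1)^2\ge D$. Define

$$\rho=(2A+D)\,r-D,\qquad\varphi=\rho-A-D\log r .$$

These functions satisfy

$$\varphi(t_1)=A,\qquad\varphi'=\kappa\rho,\qquad 1\le\rho\le3Ar,\qquad\varphi\le 2M/T-A .\tag{B.2}$$

The dominating function is

$$p_t(\theta)=v^{-D/2}e^{\varphi-U},\qquad U(t,\theta)=\frac{|\theta|^2}{2v}+\beta\mathcal L(\theta).$$

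Let $\mathcal A\mu=\operatorname{div}(\mu\nabla\mathcal L)+\frac{\sigma^2}2\Delta\mu$ be the Fokker–Planck operator of (2.2). Define the residual $\mathcal R$ by $\partial_tp=\mathcal Ap+\mathcal Rp$, and let $\mathcal R_-=\max(-\mathcal R,0)$.

**Lemma B.3.** Uniformly in $M$, we have $\int_{t_1}^\infty\!\int\mathcal R_-\,p_t\,d\theta\,dt\to0$ as $t_1\to\infty$.

*Proof.* Let $\gamma=v^{-D/2}e^{-|\theta|^2/2v}$. Since $\beta\sigma^2=2$,

$$p\nabla\mathcal L+\tfrac{\sigma^2}2\nabla p=\tfrac{\sigma^2}2e^{\varphi-\beta\mathcal L}\nabla\gamma,\qquad\text{and so}\qquad\frac{\mathcal Ap}p=\frac{\sigma^2}2\frac{\Delta\gamma}\gamma-\frac Nv .$$

Now $\partial_t\gamma=\frac{v'}2\Delta\gamma$ and $\Delta\gamma/\gamma=|\theta|^2/v^2-D/v$. It follows that

$$\mathcal R=\kappa\Big(\rho+\frac D2-\frac{|\theta|^2}{2v}\Big)+\Big(\frac Nv-\beta'\mathcal L\Big).$$

The first term is negative only where $|\theta|^2/2v>\rho$. By a Gaussian tail bound, its negative part contributes to $\int\mathcal R_-p_t\,d\theta$ at most

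$$C\kappa\,\rho^{D/2}e^{\varphi-\rho}\le CA^{D/2}e^{-A}\,\kappa\,r^{-D/2}.$$

Since $\kappa=r'/r$, the time integral of this bound is at most $CA^{D/2}e^{-A}$.

By Lemma A.1(4) and (B.1), the second term is nonnegative where $\mathcal L\le e^{-\omega-2}=(M+u^2)/t$. Elsewhere, (B.2) gives $\varphi-\beta\mathcal L\le-A-2au^2$, and the term has absolute value at most $C(1+|\theta|^2)/T$. Its contribution is therefore at most $Cs\,e^{-A-2au^2}$, whose time integral is at most $Ct_1(\log t_1)e^{-A}$.

Both bounds tend to zero because $A\ge\frac a4(\log t_1)^2$. ∎

Let $\mu_{t_1}$ be a smooth, compactly supported sub-probability density with $\mu_{t_1}\le p_{t_1}$. Run (2.2) from this measure at time $t_1$, and give each path the weight

$$\chi(t)=\exp\Big(-\int_{t_1}^t\mathcal R_-(t',\theta(t'))\,dt'\Big).$$

Let $\mu_t$ be the weighted law of $\theta(t)$, and let $m(t)$ be its mass.

**Lemma B.4.** The measure $\mu_t$ has a density with $f_t:=\mu_t/p_t\le1$. Its mass decreases to a limit $m_\infty$, and $m(t_1)-m_\infty$ is at most the integral in Lemma B.3. Moreover, $J(t)=\int p_tf_t^2\le1$ satisfies

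$$J(t'')+\int_{t'}^{t''}\sigma^2\!\int p_t|\nabla f_t|^2\,d\theta\,dt\le J(t'),\qquad t_1\le t'\le t''.\tag{B.3}$$

*Proof.* First kill the paths when they leave a large ball. The weighted density then solves $\partial_t\mu=\mathcal A\mu-\mathcal R_-\mu$ with zero boundary values. The solution is classical, because $\mathcal R_-$ is locally Lipschitz and the initial density vanishes near the boundary (Ladyzhenskaya et al., 1968, Theorem IV.5.2).

The function $p$ is a positive supersolution of this equation, so $\mu\le p$ by the maximum principle. With $f=\mu/p$, direct differentiation gives

$$\partial_t(pf^2)=\mathcal A(pf^2)-\sigma^2p|\nabla f|^2-|\mathcal R|\,pf^2 .$$

The function $pf^2$ and its gradient vanish on the boundary, so integration gives (B.3) on the ball.

As the ball grows, the densities increase to $\mu_t$. Monotone convergence and weak lower semicontinuity of the gradient term give (B.3) on $\mathbb R^D$. Finally, $m(t_1)-m(t)=\int_{t_1}^t\!\int\mathcal R_-\mu\le\int_{t_1}^t\!\int\mathcal R_-p$. ∎

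### B.3 Mixing

**Lemma B.5.** The total variation distance between $m_\infty\pi_{T(t)}$ and the image of $\mu_t$ under $\theta\mapsto\theta/\sqrt s$ tends to zero.

*Proof.* In this proof $t_1$ and $M$ are fixed, and constants may depend on them.

*Step 1: the shape of $p_t$.* For $S\in\{s,s+\sqrt s\}$, put $\nu_t(x)=e^{-U(t,\sqrt S x)}$. Since $\omega=s-O(\log s)$, we have $1\le S/\omega\le1+Cs^{-1/2}$. In particular, $\nu_t\le e^{-|x|^2/2T}\le e^{-a|x|^2/2}$. By Lemma A.1(1),

$$\beta\mathcal L(\sqrt Sx)\le Ce^{-\sqrt s}/T\ \ \text{ if }Sq(x)\ge s+\sqrt s,\qquad\beta\mathcal L(\sqrt Sx)\ge ae^{\sqrt s}\ \ \text{ if }Sq(x)\le s-\sqrt s .$$

The remaining points satisfy $|q(x)-1|\le2/\sqrt s$. They lie between two dilates of $F$ with factors $1+O(s^{-1/2})$. By a change of variables, they have measure $O(s^{-1/2})$ under $e^{-a|x|^2/2}dx$. Consequently,

$$\big\|\nu_t-e^{-|x|^2/2T}\mathbf 1_F\big\|_{L^1}\le Cs^{-1/2}/T\le Cs^{-1/3}.\tag{B.4}$$

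The set $F$ contains a ball, so $z(T)\ge ce^{-C/T}\ge c\tau^{-C}$. The error in (B.4) is therefore $o(z(T))$.

Let $Z=\int p_t$. Taking $S=s$, we see that the image of $p_t/Z$ under $\theta\mapsto\theta/\sqrt s$ is within $o(1)$ of $\pi_{T(t)}$, and that

$$Z=e^\varphi\,T^{-D/2}z(T)\,(1+o(1)),\qquad Z\le Ce^{2M/T}\le C\tau^{2Mb}.\tag{B.5}$$

*Step 2: a weak Poincaré inequality.* Now take $S=s+\sqrt s$ and $g(x)=f_t(\sqrt Sx)$. In the variable $x$, the measure $p_t\,d\theta$ equals $Q\nu_t\,dx$, where

$$Q=e^\varphi(S/v)^{D/2}\le Ce^{(2M+1)/T}.$$

Fix $R$, and let $R'$ be as in Lemma B.2. By Step 1, $\nu_t\ge\frac12e^{-|x|^2/2T}$ on $F_{R'}$ for large $t$. Apply Lemma B.2 on $F_R$, and use $|g-\bar g|\le1$ and (B.4) outside $F_R$. For almost every large $t$, this gives

$$J-\frac{m^2}Z\le\int p_t(f_t-\bar g)^2\le2C_Re^{\Gamma/T}S\int p_t|\nabla f_t|^2+CQ\big(s^{-1/3}+e^{-R^2/4T}\big),$$

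where $C$ does not depend on $R$.

Let $\zeta>0$. Since $ZQ\le Ce^{(4M+1)/T}$ and $1/T\ge a$, we can choose $R$ so that the last term is at most $\zeta/Z$ for all large $t$. By the choice of $b_0$, we also have $4C_Re^{\Gamma/T}/T\le\tau^{1/4}$ for large $t$.

From here on, regard all quantities as functions of $\tau$. Since $\sigma^2dt=Ts\,d\tau$ and $S\le2s$, inequality (B.3) gives

$$\frac{dJ}{d\tau}\le-\tau^{-1/4}\Big(J-\frac{m^2+\zeta}Z\Big)\quad\text{for almost every large }\tau.\tag{B.6}$$

*Step 3: integration.* Consider the window $[\tau-\sqrt\tau,\tau]$. On it, $1/T$ varies by $o(1)$. So do $r$ and $\varphi$, because $\int_t^\infty\kappa_0=O(1/s)$. So does $\log z(T)$, because its derivative in $1/T$ is $-\frac12\mathbb E_{\pi_T}|x|^2$, and this expectation increases with $T\le1/a$. By (B.5), $Z$ is constant on the window up to a factor $1+o(1)$.

For large $\tau$, we therefore have $(m^2+\zeta)/Z\le J_*:=(m_\infty^2+2\zeta)/Z(\tau)$ throughout the window. The function $J$ is nonincreasing and at most $1$, so (B.6) yields

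$$J(\tau)\le J_*+e^{-\tau^{1/4}}.$$

By (B.5), $\limsup ZJ\le m_\infty^2+2\zeta$. As $\zeta$ is arbitrary, the Cauchy–Schwarz inequality gives

$$\|\mu_t-m\,p_t/Z\|_{L^1}^2\le ZJ-m^2\to0 .$$

Step 1 completes the proof. ∎

### B.4 Starting from a point

**Lemma B.6.** There is a function $\delta(t_*)\to0$, as $t_*\to\infty$, with the following property. Start (2.2) at $\theta(t_*)=\theta_*$, and suppose that some $M$ satisfies

$$(\log t_*)^3\le M\le t_*/21,\qquad|\theta_*|^2+4t_*\mathcal L(\theta_*)\le M/8 .\tag{B.7}$$

Then:

**(a)** $\limsup_{t\to\infty}\|\operatorname{Law}(\theta(t)/\sqrt s)-\pi_{T(t)}\|_{\rm TV}\le\delta(t_*)$.

**(b)** With probability at least $1-\delta(t_*)$, we have $|\theta(t)|^2+t\mathcal L(\theta(t))\le CMs^3$ for all $t\ge t_*$.

*Proof.* Below, $o(1)$ refers to $t_*\to\infty$ and is uniform in $M$ and $\theta_*$.

Put $t_1=t_*+t_*^{-3}$. By Lemma A.1(2) and (A.1),

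$$\mathbb E\int_{t_*}^{t_1}|\nabla\mathcal L|^2\sigma^{-2}dt\le\frac C{t_*T(t_1)}=o(1).$$

By (T3), the path on $[t_*,t_1]$ is within $o(1)$ in total variation of $\theta_*+\int\sigma\,dB$. The latter stays within distance $1/(2t_*)$ of $\theta_*$ with probability $1-o(1)$, and its density at time $t_1$ is at most $t_*^{3D}$. Multiply this density by a smooth cutoff that equals one on that ball and is supported in $\{|\theta-\theta_*|\le1/t_*\}$. Call the result $\mu_{t_1}$.

On its support, the margins differ from those of $\theta_*$ by $o(1)$. Hence $|\theta|^2+4t_1\mathcal L\le M/4$ there, which gives $U(t_1,\theta)\le A/2$. Thus $p_{t_1}\ge v^{-D/2}e^{A/2}\ge t_*^{3D}$ on the support, and $\mu_{t_1}\le p_{t_1}$.

By Lemmas B.3 and B.4, $m_\infty=1-o(1)$, and $\mu_t$ is within $o(1)$ of the law of $\theta(t)$ for all $t\ge t_1$. Lemma B.5 now gives (a).

For (b), it suffices to consider the process started from $\mu_{t_1}$. Put $\Lambda(t)=2M/T+s^2$. Let $\psi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.

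The Itô drift of $\psi(U-\Lambda)$ is supported on $\{\Lambda\le U\le\Lambda+1\}$. Since $M\le t$, both the size of this drift and the volume of this set are at most $t^C$. On this set, (B.2) gives $p_t\le v^{-D/2}e^{-s^2}$.

Let $t_\dagger$ be the first time at which $U\ge\Lambda+1$. The process $\chi\,\psi(U-\Lambda)$ starts at zero, and $\chi$ is nonincreasing. Itô's formula and $\mu_t\le p_t$ therefore give

$$\mathbb E[\chi(t_\dagger);\,t_\dagger<\infty]\le\int_{t_1}^\infty t^Ce^{-(\log t)^2}dt=o(1).$$

Also $\mathbb E[1-\chi(\infty)]=m(t_1)-m_\infty=o(1)$. Hence $t_\dagger=\infty$ with probability $1-o(1)$. In that case $|\theta|^2/(2\omega)+2t\mathcal L\le2M+T(s^2+1)$ for all $t\ge t_1$, which implies (b). ∎

*Proof of Theorem 3.1.* By (A.1), the martingale $\int t^{-1}\sigma\,\theta\cdot dB$ is bounded in $L^2$. Kronecker's lemma then gives $\int^t\sigma\,\theta\cdot dB=o(t)$ almost surely. Together with Lemma A.1(3), this shows that $|\theta(t)|^2=o(t)$ almost surely on $\mathcal E$. So, almost surely on $\mathcal E$, the point $\theta(t_*)$ satisfies (B.7) with $M=t_*/21$ for all large $t_*$.

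Let $E_*$ be the event that this condition holds at $t_*$ and that the conditional probability of $E$, given the path up to $t_*$, exceeds $1/2$. By Lévy's zero–one law, $\mathbb P(E\triangle E_*)\to0$ as $t_*\to\infty$. The Markov property, Lemma B.6(a) and Fatou's lemma give

$$\limsup_{t\to\infty}\big\|\mathbb P\big(E_*,\ \theta(t)/\sqrt s\in\cdot\,\big)-\mathbb P(E_*)\,\pi_{T(t)}\big\|_{\rm TV}\le\delta(t_*).$$

Let $t_*\to\infty$ and divide by $\mathbb P(E)$. ∎

*Proof of Proposition 3.1.* The noiseless flow from $\theta_0$ drives the loss to zero (Lyu & Li, 2020; Ji et al., 2022, Lemma B.3). Its loss is therefore below $10^{-3}$ after some fixed duration $\Delta$. As $t_0\to\infty$, the noise on $[t_0,t_0+\Delta]$ tends to zero, so $\theta(t_0+\Delta)$ converges in probability to the noiseless value. Hence (B.7) holds with probability tending to one, for $t_*=t_0+\Delta$ and $M=t_*/21$. The bound in Lemma B.6(b) implies $\mathcal L(\theta(t))\to0$. ∎

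## Appendix C. Omitted Proofs from Section 3.2

*Proof of Corollary 3.1.* Let $O\subset F^\circ$ be a ball with rational center and radius, and let $t'$ be an integer. Since $\pi_T(O)>0$, Theorem 3.1 shows that the event

$$\mathcal E\cap\{\theta(t)/\sqrt s\notin O\text{ for all }t\ge t'\}$$

has probability zero. There are countably many such events. So, almost surely on $\mathcal E$, every point of $F^\circ$ is a limit point of $\theta(t)/\sqrt s$. Every direction with $q>0$ has a multiple in $F^\circ$, which proves the first claim.

Under $\pi_T$ and given $W$, the features of class $k$ are independent. Each has the law $\mathcal N(0,TI_d)$ conditioned on the convex set $\{h:(w_k-w_j)^\top h\ge1\text{ for all }j\ne k\}$. Conditioning this Gaussian on a convex set gives a covariance of at most $TI_d$ (Brascamp & Lieb, 1976), which proves the upper bound. The component orthogonal to all the $w_k-w_j$ is unaffected by the conditioning and has dimension at least $d-K+1$. This proves the lower bound. ∎

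*Proof of Corollary 3.2.* Since $T(t)\to0$, it suffices by Theorem 3.1 to show that $\pi_T$ concentrates on $\mathcal M$ as $T\to0$.

Let $V$ be the optimal value of (2.1). By compactness, there is $\epsilon>0$ such that $|x|^2/2\ge V+2\epsilon$ whenever $x\in F$ and $\operatorname{dist}(x,\mathcal M)\ge\zeta$. For $T\le1$, the integral of $e^{-|x|^2/2T}$ over these points is $O(e^{-(V+2\epsilon)/T})$.

A slight dilation of a minimizer lies in $F^\circ$. So $F\cap\{|x|^2/2<V+\epsilon\}$ has positive volume, and $z(T)$ is at least a constant times $e^{-(V+\epsilon)/T}$. The ratio tends to zero. ∎

## Appendix D. Omitted Proofs from Section 3.3

*Proof of Theorem 3.2.* Start (2.2) from $\theta_0$ at the grid time $t_{l_0}$, which we denote by $t_0$. Constants may now depend on $\theta_0$ and on the grid. Limits refer to $l_0\to\infty$.

*Step 1: an initial descent.* We perturb the margin monotonicity argument of Lyu & Li (2020). Put $t_*=t_0+t_0^{4/5}$ and $\xi(t)=\int_{t_0}^t\sigma\,dB$. With probability tending to one, $|\xi|\le t_0^{-1/11}$ on $[t_0,t_*]$. We work on this event.

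The path $y=\theta-\xi$ solves $y'=-\nabla\mathcal L(y+\xi)$. Evaluate $\mathcal L$, $N$, $\tilde q$ and $g=-\nabla\mathcal L$ at $y$. Put $\tilde\gamma=\tilde q/|y|^2$, and let $\gamma_0>0$ be its initial value. Consider the maximal initial subinterval of $[t_0,t_*]$ on which

$$\tilde\gamma\ge\gamma_0/2\qquad\text{and}\qquad|y|\le\log t_0 .$$

There $\mathcal L<\log2<\mathcal L(0)$, so $|y|\ge c$. Lemma A.1 gives

$$c\,\mathcal L|y|\le N/|y|\le|g|\le C\mathcal L|y|,\qquad|y'-g|\le\epsilon|g|,\qquad\epsilon=t_0^{-1/12}.$$

Consequently,

$$(\log\tilde q)'=\frac{g\cdot y'}{(1-e^{-\mathcal L})\tilde q}\ge\frac{2(1-\epsilon)|g|^2}N\ge\frac{2(1-\epsilon)N}{|y|^2},\qquad(\log|y|^2)'\le\frac{2(1+C\epsilon)N}{|y|^2}.$$

Thus $(\log\tilde q)'\ge\frac{1-\epsilon}{1+C\epsilon}(\log|y|^2)'$, and integration gives $\log\tilde\gamma\ge\log\gamma_0-C\epsilon\log\log t_0$.

We also have $c\le(1/\mathcal L)'=g\cdot y'/\mathcal L^2\le C(\log t_0)^2$. The upper bound gives $\tilde q\le\log(1/\mathcal L)\le\log t_0$, and hence $|y|^2\le C\log t_0$. Neither constraint defining the subinterval becomes tight, so the subinterval is all of $[t_0,t_*]$.

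Using the lower bound on $(1/\mathcal L)'$ and returning to $\theta$, we obtain

$$|\theta|^2\le C\log t_0\ \text{ and }\ \mathcal L(\theta)\le C\ \text{ on }[t_0,t_*],\qquad\mathcal L(\theta(t_*))\le Ct_0^{-4/5}.\tag{D.1}$$

Therefore (B.7) holds with $M=t_0^{1/4}$. By Lemma B.6(a), the conclusion of the theorem holds with $\theta(t_l)$ in place of $\theta^{(l)}$. By Lemma B.6(b), with probability tending to one,

$$|\theta(t)|\le t^{1/7}\quad\text{and}\quad\mathcal L(\theta(t))\,(1+|\theta(t)|^2)\le t^{-1/3}\qquad\text{for all }t\ge t_* .\tag{D.2}$$

*Step 2: comparison with the iteration.* Define $\vartheta$ by $\vartheta(t_0)=\theta_0$ and

$$d\vartheta=-\frac{\eta_l}{t_{l+1}-t_l}\nabla\mathcal L(\vartheta(t_l))\,dt+\sigma\,dB\qquad\text{on }[t_l,t_{l+1}).$$

Its values on the grid have exactly the law of (3.1). Let $e(t)$ be the difference between this drift and that of (2.2), evaluated along $\theta$.

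Matching implies $\eta_l\le C/t_l$. By Doob's inequality for the moment of order $400$, the noise moves by more than $t_l^{-0.99}$ during $[t_l,t_{l+1}]$ with probability at most

$$C(\eta_lt_l^{0.99})^{400}\le C\eta_lt_l^{-3}.$$

The sum of these bounds over $l\ge l_0$ tends to zero. Under (D.1) and (D.2), the drift of $\theta$ is at most $C\log t$. So, with probability tending to one, $|\theta(t)-\theta(t_l)|\le Ct^{-0.99}$ on every grid interval.

The margins then change by $o(1)$ along the segment from $\theta(t_l)$ to $\theta(t)$. Lemma A.1(1)–(2) and matching give

$$|e(t)|\le C\mathcal L\,(1+|\theta|^2)\,t^{-0.99}.$$

Since $\sigma^{-2}\le Ct^{1.01}$, we conclude that

$$\int_{t_0}^\infty\frac{|e|^2}{\sigma^2}dt\le C(\log t_0)^2\,t_0^{4/5-0.97}+C\int_{t_*}^\infty t^{-2/3-0.97}dt\to0 .$$

By (T3), the total variation distance between the path laws of $\theta$ and $\vartheta$ on $[t_0,\infty)$ tends to zero. Together with Step 1, this proves the theorem. ∎

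## Appendix E. Limitations and Future Directions

Like the noiseless analysis of Ji et al. (2022), our results concern the terminal phase. We do not prove that it is reached from every initialization. The restriction $d\ge3$ is needed for our argument, because for $d=2$ and $K\ge3$ the cyclic order of the classes disconnects the feasible set.

The convergence in Corollary 3.2 is in probability and is extremely slow, so it describes an implicit bias and is not a practical recipe. For $d\ge K-1$, the benign landscape suggests that much faster cooling should suffice. We leave open whether every schedule with $\sigma>0$ and $t\sigma^2(t)\to0$ leads to neural collapse in that case.
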